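# Estimating the Cost of Fairness: The Empirical Transport Cost Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy lost by imposing demographic parity on a regressor is an optimal transport cost, which in practice must be estimated. With $n$ observations in dimension $d$, the plug-in estimator has error of order $n^{-1/d}$ for $W_1$ when $d\ge3$, and $n^{-2/d}$ for $W_2^2$ when $d\ge5$. The known minimax lower bounds have $n\log n$ in place of $n$. They leave room for a better estimator, and one does exist for the total variation distance. We prove that none exists for optimal transport: the plug-in rate is the exact minimax rate for $W_p^p$ whenever $p\ge1$ and $d>2\min(p,2)$, even if one of the two measures is known. As a consequence, we obtain the minimax rate for the cost of fairness with multivariate responses. The proof embeds a recursive secret sharing scheme in a Euclidean transport problem.

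## 1 Introduction

An institution that considers adopting a fair prediction rule needs to know how much accuracy it will give up. It has only data to answer this question, so the price of fairness is itself a statistical parameter.

Consider the prediction of a response $Y\in\mathbb R^d$ from features $X$ and a sensitive variable $S\in[k]$. A regressor $g$ satisfies *demographic parity* if $g(X,S)$ is independent of $S$. Le Gouic, Loubes and Rigollet [LLR20], and independently Chzhen et al. [Chz+20], showed that the excess quadratic risk caused by this constraint is the value of a Wasserstein barycenter problem [AC11]. For two groups, this *cost of fairness* is a multiple of $W_2^2$. Transport costs also measure the distortion needed to repair biased features [Gor+19] and the largest disparity that a Lipschitz score can create [Dwo+12].

The authors of [LLR20] propose a plug-in procedure, prove its consistency and ask for its rates. Rates for scalar fair regressors have since been obtained in [CS22, Fuk25], and rates for multivariate barycenters under regularity assumptions in [CDM24, LZC26]. For the cost itself, optimality reduces to a basic question of statistical optimal transport: *how well can a Wasserstein distance be estimated from samples?*

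The plug-in estimator is well understood. Its worst-case error for $W_p^p$ is of order $n^{-\alpha/d}$, where $\alpha=\min(p,2)$ and $d>2\alpha$ [Dud69, Chi+20, MN24, HSM24]. Lower bounds for arbitrary estimators fall short of this rate. Liang [Lia19] proved the bound $n^{-1/d}\log\log n/\log n$ for $W_1$. Niles-Weed and Rigollet [NR22] proved $(n\log n)^{-1/d}$ for $W_p$, and Manole and Niles-Weed [MN24] proved $(n\log n)^{-\alpha/d}$ for general transport costs. To our knowledge, these are the best bounds available.

There was good reason to take the logarithm seriously. The total variation distance between distributions on $M$ points can be estimated from about $M/\log M$ observations, whereas the plug-in estimator needs about $M$ [VV11, JHW18]. The question is whether a transport cost can likewise be estimated before the measures have been learned.

### Our contributions

We show that it cannot. Theorem 1 gives the lower bound $n^{-\alpha/d}$ for every $p\ge1$ and $d\ge3$. The minimax rates are therefore exactly $n^{-1/d}$ for $W_1$ when $d\ge3$ and $n^{-2/d}$ for $W_2^2$ when $d\ge5$. Theorem 7 deduces that the multimarginal procedure of [LLR20] estimates the cost of fairness optimally for $d\ge5$ and any fixed number of groups.

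A reduction from total variation on about $n$ points cannot prove this, because the logarithm is really present in that problem. We use instead the ability of a transport plan to react to many scales at once. A bit is split into random shares, the shares are split again, and so on down to individual atoms. A small constant fraction of the atoms reveals almost nothing about the bit. The transport problem nevertheless decodes it, and its value changes by a constant amount per atom.

Section 2 fixes the setting and Section 3 states the lower bound. Section 4 presents the construction, and Section 5 returns to fairness. All proofs are in Appendix A.

## 2 Fair regressors and transport costs

Let $\mathcal P$ be the set of probability measures on $[0,1]^d$. For $p\ge1$, let
$$W_p^p(\mu,\nu)=\min_\gamma\int|x-y|^p\,d\gamma(x,y),$$
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$ and $|\cdot|$ is the Euclidean norm.

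Suppose that $Y\in[0,1]^d$ and $\pi_s=\mathbb P(S=s)>0$. Write $\eta_S(X)=\mathbb E[Y\mid X,S]$, and let $\mu_s$ be its law given $S=s$. Any regressor $g$, possibly randomized, has excess quadratic risk $\mathbb E|g(X,S)-\eta_S(X)|^2$. If $g$ has law $\nu$ in every group, it couples each $\mu_s$ with $\nu$, and all such couplings can be realized. As in [LLR20], the cost of fairness is thus
$$\mathcal E(\mu_1,\dots,\mu_k)=\min_{\nu\in\mathcal P}\sum_{s=1}^k\pi_sW_2^2(\mu_s,\nu).\tag{1}$$

Define the minimax risk
$$\mathfrak R_n(p,d)=\inf_{\hat T}\sup_{\mu,\nu\in\mathcal P}\mathbb E\big|\hat T-W_p^p(\mu,\nu)\big|,$$
where $\hat T$ is computed from $n$ independent draws from each measure. Throughout, $\alpha=\min(p,2)$. If $d>2\alpha$, the empirical measures $\hat\mu,\hat\nu$ satisfy
$$\sup_{\mu,\nu\in\mathcal P}\mathbb E\big|W_p^p(\hat\mu,\hat\nu)-W_p^p(\mu,\nu)\big|\le Cn^{-\alpha/d}.\tag{2}$$
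This is due to [Dud69] for $p=1$, to [Chi+20] for $p=2$, and to [MN24, HSM24] in general. Positive constants $c,C$ depend only on $p$ and $d$ and may change from line to line.

## 3 A lower bound for estimating transport costs

**Theorem 1.** *Let $d\ge3$ and $p\ge1$. For every sufficiently large $n$, there exist $\nu\in\mathcal P$, $\tau\in\mathbb R$ and finitely supported priors $\Pi_1,\Pi_2$ on $\mathcal P$ such that*
$$W_p^p(\mu,\nu)\le\tau\quad\Pi_1\text{-a.s.},\qquad W_p^p(\mu,\nu)\ge\tau+cn^{-\alpha/d}\quad\Pi_2\text{-a.s.},$$
*and*
$$\mathrm{TV}\Big(\int\mu^{\otimes n}\,d\Pi_1(\mu),\ \int\mu^{\otimes n}\,d\Pi_2(\mu)\Big)\longrightarrow0\qquad(n\to\infty).$$

**Corollary 2.** *If $p\ge1$ and $d>2\alpha$, then for all $n\ge1$,*
$$cn^{-\alpha/d}\le\mathfrak R_n(p,d)\le Cn^{-\alpha/d}.$$
*The same holds if the estimator knows $\nu$.*

In particular, estimating the single number $W_1(\mu,\nu)$ to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-d})$ observations for $d\ge3$. This is as many as it takes to learn $\mu$ itself to accuracy $\varepsilon$ in $W_1$.

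## 4 Hiding a symbol in a transport problem

We first build a flow problem on an abstract network, and then realize it in $\mathbb R^d$. The sharing scheme is a variant of Shamir's [Sha79]. The use of wires in dimension three to simulate a graph is in the spirit of Andoni, Naor and Neiman [ANN18].

### 4.1 Networks and codes

A *network* is a finite directed graph with arc costs $c(e)\ge0$. A *link* is a pair of opposite arcs of cost zero. A potential $f$ on the nodes is *feasible* if $f(u)-f(v)\le c(e)$ for every arc $e=(u\to v)$.

A *flow* is a nonnegative function $\phi$ on the arcs. Its divergence is outflow minus inflow, and its cost is $\sum_ec(e)\phi(e)$. Its *volume* on a set of arcs is the sum of its values there. We write $[\![R]\!]=\{0,\dots,R-1\}$.

The construction proceeds in steps $j=0,1,2,\dots$, grouped into consecutive *stages* indexed by $q=2^9,2^{10},\dots$. Stage $q$ has $q^3$ steps, and we put $q_j=q$ for each of them. Let $R_0=1$ and $R_{j+1}=q_j^4$, so that $R_j$ divides $R_{j+1}$.

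Step $j$ uses a code $\mathcal C_j\subset[q_j]^{m_j}$ whose distinct words agree in at most $\kappa_j$ coordinates. Each word $w$ has a *secret* $a(w)\in[q_{j+1}]$.

- **Copy step** (every step of a stage but the last). Take $m_j=1$, $\mathcal C_j=[q_j]$, $a(w)=w$ and $\kappa_j=0$.
- **Sharing step** (the last step of stage $q$). Identify $[q]$ with $\mathbb F_q$ and $[2q]$ with $\mathbb F_q\times\{0,1\}$. The words are the tables of values of the polynomials $\sum_{i=0}^{64}r_iT^i$ over $\mathbb F_q$ with $r_{64}\in\{0,1\}$. The secret is $(r_{63},r_{64})$. Here $m_j=q$ and $\kappa_j=64$.

In a sharing step, any 63 coordinates of a uniform word with a prescribed secret are independent and uniform, by polynomial interpolation.

### 4.2 Modules

The *module of level $j$* is a network with distinguished nodes, called *terminals*, labelled by $z\in\{0,\dots,R_j\}^{q_j}$. The module of level $0$, called a *cell*, consists of its terminals and has no arcs. Set
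$$U_0=1,\qquad U_{j+1}=m_jR_{j+1}U_j.$$

To describe step $j$, we drop the index $j$, use primes for $j+1$, and put $N=R'$. Consider the lattice $\mathbb Z^{mq}\times\mathbb Z^{q'}$, with points $y=(x,t)$. Its unit vectors are $e_{i,b}$, for $i\in[m]$ and $b\in[q]$, and $e'_a$, for $a\in[q']$. Let
$$D=[\![N]\!]^{mq}\times[\![N^2]\!]^{q'},\qquad \bar D=\{0,\dots,N\}^{mq}\times\{0,\dots,N^2\}^{q'}.$$
For $w\in\mathcal C$, define
$$F_w(x,t)=U\Big(\sum_{i=1}^mx_{i,w_i}+m\,t_{a(w)}\Big).$$
The module of level $j+1$ is assembled as follows.

1. Its new nodes are the points of $\bar D$. For distinct $y,y'\in\bar D$ there is an arc $y\to y'$ of cost $\max_{w\in\mathcal C}(F_w(y)-F_w(y'))_+$.
2. It has a *child* $(i,y)$ for each $i\in[m]$ and each $y=(x,t)\in D$ such that $x_{i,1},\dots,x_{i,q}$ are multiples of $R$. This child is a copy of the module of level $j$, and its terminal $z$ is linked to the node $y+\sum_bz_be_{i,b}$.
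3. Its terminal with label $z\in\{0,\dots,N\}^{q'}$ is the node $(0,Nz)$.

The arcs and links introduced here have *level $j+1$*. The number of children and the number of cells are
$$K_j=m|D|/R^q,\qquad M_{j+1}=K_jM_j,\qquad M_0=1.$$
Let $B_j$ be the number of nodes and arcs introduced at step $j$. Finally, set
$$\varepsilon_j=\frac{\kappa_j}{m_j}+\frac{2m_j+4}{R_{j+1}},\qquad H_j=4U_jR_j,\qquad \Phi_j=\frac{M_j}{U_jR_j^{q_j}}.$$

**Lemma 3.** *The parameters satisfy the following.*

1. $\sum_j\varepsilon_j\le1/2$ *and* $\sum_jK_j^{-1/d}<\infty$.
2. *The product of the $K_j$ over stage $q$ is at most $e^{q^5}$.*
3. $B_j$, $K_j$ *and* $R_j$ *are* $e^{o(j)}$.
4. $j=o(\log U_j)$ *and* $\log U_j=o(\log M_j)$.

A module has *states*, each of which has a *symbol* in $[q_j]$. A state of a cell is just a symbol $a$, and it carries the *charge* $\delta_{e_a}-\delta_0$ on the terminals of the cell. At level $j+1$, a state with symbol $a$ consists of a word $w$ with $a(w)=a$ and, for each child $(i,y)$, a state with symbol $w_i$. Its charge is the sum of the charges of its cells.

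The next proposition says that a state with symbol $a$ behaves like the following charge on the terminals:
$$\beta_{j,a}=\Phi_j\sum_{z\in[\![R_j]\!]^{q_j}}(\delta_{z+e_a}-\delta_z).$$

**Proposition 4.** *Let $\xi$ be the charge of a state with symbol $a$ of the module of level $j$.*

1. *There is a feasible potential $f$ with values in $[0,H_j]$ such that $f(z)=U_jz_a$ on the terminals and $\int f\,d\xi=M_j$. Its oscillation on each submodule of level $\ell$ is at most $H_\ell$.*
2. *There is a flow with divergence $\xi-\beta_{j,a}$ and cost at most $M_j/2$. In each submodule of level $\ell\ge1$, its volume on the arcs of level $\ell$ is at most $4M_\ell/U_{\ell-1}$.*

### 4.3 What a sample reveals

A *random state with symbol $a$* is generated from the top down. The word is uniform among those with secret $a$. Given the word, the children receive independent random states with the prescribed symbols.

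We define certain sets of cells, called *witnesses*. The only witness of a cell is the cell itself. After a copy step, a witness is a witness of one child. After a sharing step, it is a union of witnesses of 64 distinct children. A set of cells *exposes* a module if it contains a witness. Put $\lambda=\exp(-10\cdot2^{45})$.

**Proposition 5.** *Consider the module of level $j$ in a random state with symbol $a$.*

1. *If a fixed set $I$ of cells does not expose it, then the joint law of the symbols of the cells in $I$ does not depend on $a$.*
2. *If $I$ is random and $\mathbb P(I\supset I_0)\le\lambda^{|I_0|}$ for every $I_0$, then $I$ exposes the module with probability at most $\exp(-9q_j^5)$.*

### 4.4 Drawing modules in Euclidean space

A *drawing* of a module is a larger network whose nodes, called *vertices*, are points of $\mathbb R^d$, and whose arcs, called *edges*, are segments. It consists of translated drawings of the children, together with new vertices and edges that have the level of the module.

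Let $\rho_j$ be the least power of two that is at least $\max_{i\le j}2^{-i}M_i^{1/d}$, and let $\rho_{-1}=1$.

**Proposition 6.** *Let $d\ge3$. Whatever the arc costs, the module of level $j$ has a drawing in a cube of side $L_j$, with $\rho_j\le L_j\le CM_j^{1/d}$, that has the following properties.*

1. *Each node has a distinguished vertex, its site. Each arc of level $\ell$ is represented by a simple directed path of edges of level $\ell$, which joins the two sites and has the same cost. Each feasible potential extends to a feasible potential on the drawing, with the same range on every submodule.*
2. *A submodule of level $\ell$ has at most $C2^{d\ell}$ edges of level $\ell$, all of length $\rho_\ell$.*
3. *Let $x$ lie on an edge $u\to v$ with $|x-u|\le|x-v|$, and let $y\notin\{u,v\}$ be a vertex. If the smallest submodule containing the edge and $y$ has level $\ell$, then*
$$|x-y|\ge|x-u|+\rho_{\ell-1}/2.\tag{3}$$
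*The same holds when $x=u=v$ is a terminal of a cell.*

To obtain a transport problem, we place a source of mass on each edge and a sink at each vertex. Diverting the source from one endpoint to the other simulates a flow along the edge. Inequality (3) prevents other diversions from being profitable. The total mass of the sources remains proportional to the number of cells because $U_\ell$ grows faster than $2^{d\ell}$. This growth is the purpose of the copy steps.

## 5 Estimation of the cost of fairness

Suppose that the weights $\pi_s$ and the regression functions $\eta_s$ are known, and that $n$ independent copies of $(X,Y)$ are observed in each group. The procedure of [LLR20] then gives the following estimator.

1. Form the empirical measure $\hat\mu_s$ of the predictions $\eta_s(X_i)$ in group $s$.
2. Solve the multimarginal problem for $\hat\mu_1,\dots,\hat\mu_k$ and return its value $\mathcal E(\hat\mu_1,\dots,\hat\mu_k)$.

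**Theorem 7.** *Let $d\ge5$ and $k\ge2$. The estimator above has expected absolute error at most $Cn^{-2/d}$. Conversely, in the model where $X$ takes values in $[0,1]^d$ and $\eta_s(x)=x$, every estimator $\hat{\mathcal E}$ satisfies*
$$\sup\mathbb E\big|\hat{\mathcal E}-\mathcal E(\mu_1,\dots,\mu_k)\big|\ge c\,\pi_1(1-\pi_1)\,n^{-2/d},$$
*where the supremum is over the laws of $(X,Y)$ in the groups.*

The lower bound applies a fortiori when the regression functions are unknown.

## 6 Conclusion

In high dimension, the empirical transport cost cannot be improved by more than a constant factor in the worst case. The same is true of the plug-in estimate of the cost of fairness. The constant in our lower bound is extremely small, so the result settles the rate but does not exclude useful bias corrections at practical sample sizes.

Two questions remain. For $p>1$, our theorem concerns $W_p^p$, which is the quantity appearing in (1) when $p=2$. Is $n^{-1/d}$ the exact rate for its root $W_p$? Our method would need hard pairs at distance $O(n^{-1/d})$ from each other, and it does not provide them. Our hard measures are also discrete. Does a logarithmic gain become possible for measures with bounded densities?

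## Appendix A Proofs

### Proof of Lemma 3

Stage $q$ contributes at most $6/q+64/q+(2q+4)/q^4\le71/q$ to $\sum\varepsilon_j$, so the sum is at most $142/512$. Since $R\le N$, we have $K_j\ge N^{2q'}\ge q^{8q}$. As $\sum_qq^{3-8q/d}<\infty$, part 1 follows.

A copy step has $K_j\le N^{3q}=q^{12q}$. A sharing step has $K_j\le qN^{q^2+4q}\le q^{5q^2}$. The product over a stage is therefore at most $q^{13q^4}\le e^{q^5}$.

The logarithms of $B_j,K_j,R_j$ are $O(q_j^2\log q_j)$, and $q_j=O(j^{1/3})$. This gives part 3. Part 4 follows from $q_j^4\le U_{j+1}/U_j\le q_j^5$, from $M_{j+1}/M_j\ge q_j^{8q_j}$, and from $q_j\to\infty$. ∎

### Proof of Proposition 4

We argue by induction, with the stronger cost bound $M_j\sum_{i<j}\varepsilon_i$. For a cell, take $f(z)=z_a$ and the zero flow. Now consider a state of level $j+1$ with word $w$ and symbol $a$. In the notation of Section 4.2,
$$M'=m\Phi U|D|,\qquad\Phi'=N^{mq+q'-1}\Phi.$$

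*The potential.* Put $f=F_w$ on $\bar D$. On the child $(i,y)$, take the potential given by induction and add the constant $F_w(y)$. The arcs within $\bar D$ are feasible by the definition of their costs. The links are feasible because
$$F_w\Big(y+\sum_bz_be_{i,b}\Big)=F_w(y)+Uz_{w_i}.$$
Each child has total charge zero, so $\int f\,d\xi=KM=M'$. On the terminals, $F_w(0,Nz)=U'z_a$. Finally, $0\le F_w\le2U'R'$ and $H\le2U'R'$, so $0\le f\le H'$.

*The flow.* For a lattice vector $v$, write $\Delta_v=\mathbf 1_{D+v}-\mathbf 1_D$. Use the flows given by induction in the children, and carry their terminal charges to $\bar D$ along the links. This takes volume at most $2K\Phi R^q=2m\Phi|D|$.

For fixed $i$, the points $y+\sum_bz_be_{i,b}$, with $(i,y)$ a child and $z\in[\![R]\!]^q$, cover $D$ exactly once. The charge delivered to $\bar D$ is therefore $\Phi\sum_i\Delta_{e_{i,w_i}}$. It remains to turn this charge into $\beta_{j+1,a}$.

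To *move* a signed measure $\omega$ by a map $g$, send $\omega(y)$ from $y$ to $g(y)$ if $\omega(y)>0$, and send $-\omega(y)$ from $g(y)$ to $y$ otherwise. This flow has divergence $\omega-g_\#\omega$ and volume at most $\|\omega\|_1$. We add three flows.

(a) Let $v_i=\sum_{l<i}e_{l,w_l}$ and $v=\sum_{l\le m}e_{l,w_l}$. Move $\Phi\Delta_{e_{i,w_i}}$ by the translation $v_i$. The translated charges telescope to $\Phi\Delta_v$. Since $\|\Delta_{e_{i,w_i}}\|_1=2|D|/N$, the volume is at most $2m\Phi|D|/N$. Each arc used costs at most $mU$.

(b) For every $y\in D$, send $\Phi$ from $y+v$ to $y+e'_a$. This turns $\Phi\Delta_v$ into $\Phi\Delta_{e'_a}$, with volume $\Phi|D|$. For any word $\tilde w$,
$$F_{\tilde w}(y+v)-F_{\tilde w}(y+e'_a)=U\big(\#\{i:\tilde w_i=w_i\}-m\mathbf 1_{\{a(\tilde w)=a\}}\big).$$
This vanishes for $\tilde w=w$ and is at most $\kappa U$ otherwise. Each arc used thus costs at most $\kappa U$.

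(c) Move $\Phi\Delta_{e'_a}$ by the map $(x,t)\mapsto(0,N\lfloor t/N\rfloor)$. This charge is positive on the face $t_a=N^2$ and negative on the face $t_a=0$. On its support the map is $N^{mq+q'-1}$-to-one, and the image charge is $\beta_{j+1,a}$. The volume is at most $2\Phi|D|/N^2$, and each arc used costs at most $2mNU$.

All the points involved lie in $\bar D$. The added cost is at most
$$\Phi U|D|\Big(\frac{2m^2}N+\kappa+\frac{4m}N\Big)=\varepsilon_jM'.$$
The added volume, links included, is at most $4m\Phi|D|=4M'/U$. ∎

### Proof of Proposition 5

We prove part 1 by induction. It is trivial for a cell. Given the word, the observations in different children are independent. Those in an unexposed child have a law that does not depend on the word. After a copy step, all children are unexposed. After a sharing step, at most 63 are exposed. Their symbols involve at most 63 coordinates of the word, and the joint law of these coordinates does not depend on $a$.

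For part 2, let $h_j$ be the sum of $\lambda^{|I_0|}$ over all witnesses $I_0$ of level $j$. It bounds the probability of exposure. We have $h_0=\lambda$. A copy step gives $h_{j+1}=K_jh_j$, and a sharing step gives $h_{j+1}\le(K_jh_j)^{64}$.

Suppose that $h_j\le e^{-10q^5}$ at the first step of stage $q$, as is the case for $q=2^9$. By Lemma 3, $h_j\le K_jh_j\le e^{-9q^5}$ at every step of that stage. At the first step of the next stage, $h_j\le e^{-576q^5}\le e^{-10(2q)^5}$. The claim follows by induction on the stage. ∎

### Proof of Proposition 6

Note that $\rho_j$ divides $\rho_{j+1}$, and that $\rho_j\asymp2^{-j}M_j^{1/d}$ because $K_j\to\infty$. Call the last coordinate of $\mathbb R^d$ the *height* and the others *horizontal*. We maintain three conditions on the drawing in $[0,L_j]^d$:

- $L_j$ is a multiple of $2\rho_{j+1}$.
- The sites of the terminals lie on the top face and have horizontal coordinates in $2\rho_{j+1}\mathbb Z$.
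- All other vertices lie at least $\rho_j$ below the top face.

For a cell, it suffices to take $L_0$ large enough.

*Construction.* Consider step $j$, and write $\rho=\rho_{j+1}$, $B=B_j$ and $r=\lceil K_j^{1/d}\rceil$. Place the cubes of the children with their corners at distinct points of $(L_j+2B\rho)[\![r]\!]^d$. Above each of the $r$ layers there is an empty slab containing $2B-1$ heights in $\rho\mathbb Z$. Let $L_{j+1}$ be the least multiple of $2\rho_{j+2}$ that is at least $r(L_j+2B\rho)+2B\rho_{j+2}$. All new edges will join neighbors in the lattice $\rho\mathbb Z^d$.

A *column* is a vertical lattice line with horizontal coordinates in $2\rho\mathbb Z$. The *floor* at a given height consists of the lattice points of the cube at that height which lie on no column, with all neighbors linked.

A floor is connected. Indeed, in units of $\rho$, each of its points has an odd horizontal coordinate. Keeping that coordinate fixed, we can move another one to $1$, since $d-1\ge2$. We can then move all the rest to $1$. Moreover, each column is disjoint from each floor but passes next to it, so one additional edge or link can join the two.

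Give each new node its own floor in every slab. Give each new node, and each arc within $\bar D$, its own column among those at the horizontal positions
$$(L_{j+1}-2i\rho_{j+2},0,\dots,0),\qquad i\in[\![B]\!].$$
These columns avoid the cubes of the children. Link consecutive points of each chosen column from height $0$ to height $L_{j+1}-\rho$. For a terminal, continue up to $L_{j+1}$. Then make the following connections.

- Link the column of each node to all the floors of that node. The site of the node is the top of its column.
- For an arc $y\to y'$ within $\bar D$, link its column to a floor of $y$. Add one directed edge from this column to a floor of $y'$, with the cost of the arc.
- The site of a child's terminal lies on a column. Follow this column by links through the slab just above the child, and link it to the floor of the node to which the terminal is attached.

The three conditions are preserved, and every arc is represented by a path of the same cost. To extend a potential, give the value of a node to all the new vertices joined to its site by links of level $j+1$. Each remaining new edge then has the same constraint as the arc it represents. This proves part 1.

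*Size.* We have $L_{j+1}\le r(L_j+6B_j\rho_{j+2})$. By Lemma 3,
$$\frac{L_{j+1}}{M_{j+1}^{1/d}}\le\big(1+K_j^{-1/d}\big)\Big(\frac{L_j}{M_j^{1/d}}+2^{-j+o(j)}\Big).$$
Since $\sum K_j^{-1/d}<\infty$, these ratios are bounded. Hence $L_\ell/\rho_\ell\le C2^\ell$, and counting lattice edges gives part 2.

*Separation.* Two disjoint boxes with corners in $\rho_\ell\mathbb Z^d$, possibly degenerate, are at distance at least $\rho_\ell$. Consider the smallest submodule containing the edge and $y$. If $\ell=0$, then $x$ and $y$ are distinct terminals of a cell and (3) is clear.

Let $\ell\ge1$. Then $|x-u|\le\rho_\ell/2$, so it suffices to have $|x-y|\ge\rho_\ell$. By the observation on boxes, this holds in each of the following cases:

- The edge, or the cell terminal, belongs to a child. Then $y$ is a new vertex or lies in another child.
- The edge has level $\ell$ and $y\in\rho_\ell\mathbb Z^d$.
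- The edge has level $\ell$ and $y$ lies in a child whose cube the edge does not touch.

In the only remaining case, the edge rises vertically from the site $t$ of a child's terminal, and $y$ lies at least $\rho_{\ell-1}$ below the top face of that child. Comparing heights gives
$$|x-y|\ge|x-t|+\rho_{\ell-1}\ge|x-u|+\rho_{\ell-1}.\qquad∎$$

### Proof of Theorem 1

We first obtain the separation $cn^{-p/d}$, which proves the theorem for $p\le2$.

**Step 1: the network.** Let $J$ be the largest index with $M_J\le n^{1/4}$, so that $J\to\infty$ with $n$. In the module of level $J$, reset to zero the cost of the arc from terminal $z+e_1$ to terminal $z$, for every $z\in[\![R_J]\!]^{q_J}$.

Sending $\Phi_J$ along each of these arcs gives a flow with divergence $\beta_{J,1}$, cost zero and volume $M_J/U_J$. The potential of a state with symbol $2$ remains feasible, since it equals $U_Jz_2$ on the terminals.

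Let $G=\lceil(n/(\lambda M_J))^{1/d}\rceil$, and place $G^d$ copies of the drawing at the points of $2L_J[\![G]\!]^d$. The total number of cells, $M=G^dM_J$, satisfies
$$n/\lambda\le M\le2^dn/\lambda,$$
and everything lies in a cube of side $CM^{1/d}$. Inequality (3) holds with $\ell=J$ when $y$ lies in another copy.

Give each edge $e$ of level $\ell$ the weight $b_e=5M_\ell/U_{\ell-1}$. Choose a state for each copy, and let $\xi$ be the total charge. Propositions 4 and 6 give two facts.

- If all copies have symbol $1$, there is a flow $\phi$ on the edges with divergence $\xi$, cost at most $M/2$, and $\phi(e)\le b_e$ for all $e$.
- If all copies have symbol $2$, there is a feasible potential $f$ on the vertices, with values in $[0,H_J]$, such that $\int f\,d\xi=M$. Its oscillation on each submodule of level $\ell$ is at most $H_\ell$.

**Step 2: the measures.** By Lemma 3, $\log\rho_{\ell-1}\sim d^{-1}\log M_\ell$ and $\log H_\ell=o(\log M_\ell)$. Hence there is $\theta>0$, depending only on $p$ and $d$, such that
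$$\theta H_\ell\le(\rho_{\ell-1}/2)^p\qquad\text{for all }\ell\ge0.\tag{4}$$
An edge $e=(u_e\to v_e)$ of level $\ell$ has cost at most $H_\ell$. By (4) and continuity, there is a point $x_e$ between $u_e$ and the midpoint of $e$ such that
$$|x_e-v_e|^p-|x_e-u_e|^p=\theta c(e).\tag{5}$$

Write $\xi=\xi^+-\xi^-$. Each cell contributes one unit atom to each part, and $\xi^-$ does not depend on the states. Define
$$\tilde\mu=\xi^++\sum_eb_e\delta_{x_e},\qquad\tilde\nu=\xi^-+\sum_eb_e\delta_{u_e},\qquad T_0=\sum_eb_e|x_e-u_e|^p.$$
Neither $\tilde\nu$ nor $T_0$ depends on the states. The two measures have the same mass $Z$. By Proposition 6 and Lemma 3,
$$M\le Z\le M+\sum_{\ell\ge1}\frac M{M_\ell}\cdot C2^{d\ell}\cdot\frac{5M_\ell}{U_{\ell-1}}\le CM.$$

**Step 3: the transport costs.** Suppose that the symbol is $1$. Leave $\xi^+$ in place. From $x_e$, send $\phi(e)$ to $v_e$ and $b_e-\phi(e)$ to $u_e$. The mass received is $\xi^++\sum_eb_e\delta_{u_e}-\xi=\tilde\nu$. By (5), this plan costs at most $T_0+\theta M/2$.

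Suppose that the symbol is $2$. Let $\psi(x)=\min_y\{|x-y|^p+\theta f(y)\}$, where $y$ ranges over the vertices. We claim that
$$\psi(x_e)=|x_e-u_e|^p+\theta f(u_e).$$
The choice $y=v_e$ is no better than $u_e$, by (5) and feasibility. For any other $y$, we use (3), (4) and the inequality $(a+b)^p\ge a^p+b^p$ to get
$$|x_e-y|^p-|x_e-u_e|^p\ge(\rho_{\ell-1}/2)^p\ge\theta H_\ell\ge\theta\big(f(u_e)-f(y)\big).$$
This proves the claim. The same argument gives $\psi=\theta f$ on the support of $\xi^+$. Since $\psi(x)-\theta f(y)\le|x-y|^p$, every plan costs at least
$$\int\psi\,d\tilde\mu-\theta\int f\,d\tilde\nu=T_0+\theta\int f\,d\xi=T_0+\theta M.\tag{6}$$

Divide both measures by $Z$ and rescale the cube to $[0,1]^d$. This gives $\mu,\nu\in\mathcal P$. The values of $W_p^p(\mu,\nu)$ under the two symbols are separated by at least
$$\frac{\theta M/2}{Z\,(CM^{1/d})^p}\ge cn^{-p/d}.$$

**Step 4: indistinguishability.** Let $\Pi_a$ be the law of $\mu$ when the copies receive independent random states with symbol $a$. A draw from $\mu$ can be made in two stages. First choose an index, which is an edge $e$ with probability $b_e/Z$ or a given cell with probability $1/Z$. Then report the position of the corresponding atom. The indices are independent of the states.

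Let $I$ be the set of cells among the $n$ indices. A union bound gives
$$\mathbb P(I\supset I_0)\le(n/Z)^{|I_0|}\le\lambda^{|I_0|}.$$
Given the indices, the sample is a function of the symbols of the cells in $I$. By Proposition 5, its conditional law is the same under both priors unless some copy is exposed. With $q=q_J$, the total variation distance is therefore at most $Me^{-9q^5}$.

By Lemma 3, $M_{J+1}\le e^{2q^5}$. Hence $n\le M_{J+1}^4\le e^{8q^5}$, and the distance is at most $2^d\lambda^{-1}e^{-q^5}$, which tends to zero.

**Step 5: the case $p>2$.** Start from the measures built for the quadratic cost. Let $\delta$ be the diameter of the cube of one copy after rescaling. Then $\delta\le C(M_J/M)^{1/d}\le Cn^{-3/(4d)}$, so $\delta^3=o(n^{-2/d})$.

The plan in Step 3 moves mass by at most $\delta$. Before rescaling, $f\ge0$ and $\psi\le\rho_J^2/4+\theta H_J\le L_J^2$ on the support of $\tilde\mu$. The rescaled bound (6) therefore also holds for the truncated cost $\min(|x-y|^2,\delta^2)$.

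Replace $\mu$ by the law of $\sigma(\mathbf 1+V)$, where $V\sim\mu$, $\mathbf 1=(1,\dots,1)$ and $\sigma$ is an independent uniform sign. Do the same for $\nu$. The new measures are centered and supported in $[-2,2]^d$. The upper bound persists by reflecting the plan. The truncated lower bound persists by extending the potentials evenly, because the truncated cost between the two halves equals $\delta^2$.

Let $v=(1/2,0,\dots,0)$. The Hessian $Q$ of $|\cdot|^p$ at $v$ is positive definite. For a small fixed $t>0$ and $A=tQ^{-1/2}$, Taylor's formula on $[-4,4]^d$ gives
$$|v+A\zeta|^p=|v|^p+\Lambda(\zeta)+\tfrac{t^2}2h(\zeta),$$
where $\Lambda$ is linear, $|h(\zeta)-|\zeta|^2|\le C|\zeta|^3$ and $h(\zeta)\ge|\zeta|^2/2$. Consequently $h(\zeta)\le|\zeta|^2+C\delta^3$ for $|\zeta|\le\delta$. Treating $|\zeta|\le2\delta$ and $|\zeta|>2\delta$ separately also gives
$$h(\zeta)\ge\min(|\zeta|^2,\delta^2)-C\delta^3.$$
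The optimal costs for $h(x-y)$ under the two symbols are thus separated by $cn^{-2/d}-C\delta^3$.

Finally, push $\mu$ forward by $x\mapsto\mathbf 1/4+v+Ax$, and $\nu$ by $y\mapsto\mathbf 1/4+Ay$. For small $t$, both images belong to $\mathcal P$. The term $\Lambda(x-y)$ integrates to zero under every coupling, because the measures were centered. Hence the values of $W_p^p$ are separated by $cn^{-2/d}$ for large $n$. Samples from the new measures can be simulated from samples of the old ones, so Step 4 still applies. ∎

### Proof of Corollary 2

The upper bound is (2). For the lower bound, let $\Delta=cn^{-\alpha/d}$ be the separation in Theorem 1. Comparing an estimator with $\tau+\Delta/2$ gives a test between the two priors. Under one of them, this test errs with probability at least $(1-\mathrm{TV})/2$, and an error forces an estimation error of at least $\Delta/2$. Since $\nu$ is common to both priors, knowing it does not help. This proves the bound for large $n$. The minimax risk is nonincreasing in $n$, so the bound extends to all $n$ after decreasing $c$. ∎

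### Proof of Theorem 7

*Upper bound.* Kantorovich duality gives
$$W_2^2(\mu,\nu)=\int|x|^2d\mu+\int|y|^2d\nu-2\inf_\varphi\Big(\int\varphi\,d\mu+\int\varphi^*d\nu\Big),$$
where $\varphi$ ranges over the convex $\sqrt d$-Lipschitz functions on the cube and $\varphi^*$ is the convex conjugate. Therefore
$$\sup_{\nu\in\mathcal P}\big|W_2^2(\hat\mu_s,\nu)-W_2^2(\mu_s,\nu)\big|\le\Big|\int|x|^2d(\hat\mu_s-\mu_s)\Big|+2\sup_\varphi\Big|\int\varphi\,d(\hat\mu_s-\mu_s)\Big|.$$
The first term has expectation at most $Cn^{-1/2}$. For $d\ge5$, the second has expectation at most $Cn^{-2/d}$ [Chi+20]. Averaging over $s$ and using (1) gives the claim.

*Lower bound.* Take $Y=X$, $\mu_1=\mu$ and $\mu_2=\dots=\mu_k=\nu$. For $a,b\ge0$, we have $\pi_1a^2+(1-\pi_1)b^2\ge\pi_1(1-\pi_1)(a+b)^2$. With the triangle inequality, this gives
$$\mathcal E(\mu,\nu,\dots,\nu)\ge\pi_1(1-\pi_1)W_2^2(\mu,\nu).$$
Equality is attained in (1) by the image of an optimal coupling under $(x,y)\mapsto\pi_1x+(1-\pi_1)y$. The result now follows from Corollary 2 with $\nu$ known. ∎
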